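# HOW ACCURATE CAN A WARP-SPEED MONTE CARLO EXPERIMENT BE?

Claude

*Autonomous unpublished manuscript*

We determine how accurately the coverage of a bootstrap confidence interval can be estimated from the root values of a Monte Carlo experiment with a fixed number $B$ of resamples per replication. The setting is Efron's bootstrap for smooth functions of sample moments, with $n$ IID observations that have a density and moments of all orders. For two-sided intervals based on general roots, the best attainable error has order $n^{-(B+1)}$, provided the number of replications grows like a sufficiently large power of $n$ and the nominal level avoids a finite set. Under the same provisos we find the exact orders for one-sided intervals and for studentized roots.

## 1. INTRODUCTION

A simulation study of a bootstrap confidence interval draws $K$ samples of size $n$, and $B$ resamples from each. Giacomini, Politis, and White (2013), henceforth GPW, analyze the "Warp-Speed" method, which takes $B=1$ and pools the resampled roots across replications. They trace the idea to White (1998) and to Davidson and MacKinnon (see their 2007 paper). GPW show that, when the bootstrap is consistent, the estimated coverage tends to the nominal level as $\min(n,K)\to\infty$.

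The purpose of such a study, however, is usually to measure how far the coverage at a given $n$ is from the nominal level. This calls for rates. The closest earlier work is by Chang and Hall (2015), who show that calibrating an interval by the Warp-Speed method does not improve the order of its coverage error. Their result concerns one way of processing the simulation output. It leaves open how much the output can reveal, for $B=1$ or for any other fixed $B$.

We answer this question for smooth functions of the sample moments of IID data with a density and all moments. We construct an estimator of the coverage whose root mean squared error is $O(K^{-1/2}+n^{-\rho/2})$, with $\rho$ given in Table 1. We then show that, apart from finitely many nominal levels, no estimator based on the root values can improve on $n^{-\rho/2}$ throughout the class, as long as $K$ is bounded by a power of $n$.

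**Table 1.** The exponent $\rho$ in the optimal error $n^{-\rho/2}$

| | One-sided | Equal-tailed | Symmetric |
|---|---|---|---|
| General roots | $2B+1$ | $2B+2$ | $2B+2$ |
| Studentized roots | $3B+1$ | $2\lceil(3B+1)/2\rceil$ | $4B+2$ |

The classical coverage errors of these intervals have orders $n^{-1/2},n^{-1},n^{-1}$ in the first row and $n^{-1},n^{-1},n^{-2}$ in the second (Hall, 1992, Ch. 3). Thus, in all six cases, the best accuracy available from one resample is exactly a factor $n^{-1}$ finer than the order of the coverage error. The Warp-Speed formula does not achieve this. In GPW's normal-mean example it reports, to first order, about one sixth of the true undercoverage of a 95% interval.

Several other papers seek to get more from few resamples. Davidson and Monticini (2018) improve the fast double bootstrap by using the joint distribution of a statistic and its single bootstrap counterpart, an idea that our estimator shares. Davidson and Trokić (2020) add further levels of resampling, and Boos and Zhang (2000) extrapolate in $B$. Booth and Hall (1994) and Lee and Young (1999) study the number of inner resamples in the ordinary double bootstrap. Lam (2022) and He, Lam, and Yan (2026) use a fixed number of resamples, or of inner resamples, to build new intervals. To our knowledge, neither the upper nor the lower bounds in Table 1 have been obtained before.

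Section 2 explains where the exponents come from. Section 3 gives the assumptions and the upper bound, and Section 4 gives the lower bound. Section 5 treats the normal mean. All proofs are in the Appendix.

## 2. HEURISTICS

Let $R$ be the root computed from a sample and $R_1^*,\dots,R_B^*$ the roots computed from its resamples. Let $k_j$ be the $j$th cumulant of the bootstrap distribution, a random variable that depends on the sample. In smooth problems the coverage is determined, to any order, by the joint cumulants of $R,k_1,k_2,\dots$. We collect these in the formal series

$$\Lambda(s,p)=\log E\exp\Big(sR+\sum_{j\ge1}p_jk_j/j!\Big).$$

The resampled roots are conditionally IID, so the cumulant generating series of the observed vector is

$$\log E\exp\Big(sR+\sum_{b=1}^Bt_bR_b^*\Big)=\Lambda(s,p(t)),\qquad p_j(t)=t_1^j+\dots+t_B^j. \tag{1}$$

The experiment therefore cannot detect a change in $\Lambda$ by a polynomial that vanishes on the power sums of $B$ variables.

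For $B=1$, one such polynomial is $p_2^2-p_4$. It expresses the fact that a bootstrap variance that varies across samples looks, after pooling, like kurtosis. For an unstudentized root this confusion affects coverage at order $n^{-1}$, which is the full size of the two-sided coverage error.

This particular confusion can be resolved. The bootstrap estimates the fourth cumulant of $R$ with bias $O(n^{-2})$, and $R$ is observed. Consequently

$$\operatorname{Var}(k_2)=\tfrac13\{\operatorname{cum}_4(R_1^*)-\operatorname{cum}_4(R)\}+O(n^{-2}). \tag{2}$$

Our estimator inverts (1) as far as possible and, for general roots, makes one correction of this kind. The lower bound shows that no further identity can improve the order. To prove it, we construct actual roots whose series $\Lambda$ differ, up to an arbitrarily small power of $n$, only by an undetectable polynomial.

## 3. SMOOTH ROOTS: AN UPPER BOUND

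**Assumption 3.1** (Data generation). The observations $X^n=(X_1,\dots,X_n)$ are IID from a law $P$ on a Euclidean space. The law $P$ has a Lebesgue density and finite moments of all orders.

Let $f_1,f_2,\dots$ list the nonconstant monomials. For some finite $r$, put $f=(f_1,\dots,f_r)$ and $m(F)=\int f\,dF$. Let $F_n$ be the empirical distribution.

**Assumption 3.2** (Root). The scalar parameter is $\theta(F)=\vartheta(m(F))$, and the root is

$$R_n(X^n,\theta)=\sqrt n\,g(m(F_n),\theta,1/n).$$

The functions $\vartheta$ and $g$ are measurable, and are $C^\infty$ near $m(P)$ and $(m(P),\theta(P),0)$ respectively. They satisfy $g(x,\vartheta(x),0)=0$ near $m(P)$. The asymptotic variance

$$\sigma^2(F)=\operatorname{Var}_F\{\nabla_xg(m(F),\theta(F),0)\cdot f(X)\}$$

is positive at $F=P$.

We call $(P,\vartheta,g)$ a *model*. The root is *studentized* if $\sigma^2(F)=1$ whenever the finitely many moments on which $\sigma^2(F)$ depends are close to those of $P$. The class contains the usual roots $\sqrt n(\hat\theta-\theta)$ and $\sqrt n(\hat\theta-\theta)/\hat\sigma$, as well as their bias-corrected and Cornish–Fisher-corrected versions.

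**Assumption 3.3** (Monte Carlo). The output consists of $K$ independent copies of $(R,R_1^*,\dots,R_B^*)$, with $B\ge1$ fixed. Here $R=R_n(X^n,\theta(P))$ and $R_b^*=R_n(X_b^{*n},\theta(F_n))$, where the $X_b^{*n}$ are independent resamples of size $n$ from $F_n$.

Let $q^*(\cdot)$ and $q^*_{\rm abs}(\cdot)$ be the exact conditional quantile functions of $R_1^*$ and $|R_1^*|$ given the sample. At nominal level $\alpha\in(0,1)$, the coverage $\gamma_n$ of the one-sided, equal-tailed, or symmetric interval is the probability of the event

$$R\le q^*(\alpha),\qquad q^*\big(\tfrac{1-\alpha}2\big)\le R\le q^*\big(\tfrac{1+\alpha}2\big),\qquad\text{or}\qquad |R|\le q^*_{\rm abs}(\alpha),$$

respectively. We put $z=\Phi^{-1}(\alpha)$ in the first case and $z=\Phi^{-1}((1+\alpha)/2)$ in the others.

An *estimator* is any function of the output, possibly randomized. It may depend on $n$, $\alpha$, and the cell of Table 1, but not otherwise on the model. Whenever we take moments of roots, we first truncate the roots to $[-n,n]$.

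We begin by expressing $\gamma_n$ in terms of $\Lambda$. Fix integers $M$ and $L$. Let $H_l$ be the Hermite polynomials associated with the standard normal density $\phi$. For $h\in\mathbb R^L$ and a random variable $T$, write

$$\Psi_h(x)=\Phi(x)-\phi(x)\sum_{l=1}^L\frac{h_l}{l!}H_{l-1}(x),\qquad h(T)=(EH_l(T))_{l\le L}.$$

Let $q_+(h)$ and $q_-(h)$ be the critical values near $z$ and $-z$ that result when $\Psi_h$ replaces the bootstrap distribution function. They are smooth near $h=0$. Let $y_\pm(h)$ be the Taylor polynomial of degree $2M$ of $q_\pm(h)\mp z$.

Divide all roots by the standard deviation of $R$, and put $h^*=(E[H_l(R_1^*)\mid X^n])_{l\le L}$. Define

$$\mathcal C(\Lambda)=\Psi_{h(R-y_+(h^*))}(z)-\Psi_{h(R-y_-(h^*))}(-z), \tag{3}$$

omitting the second term in the one-sided case. Since $h^*$ is a polynomial in the normalized $k_j$, the right side is a polynomial in $\operatorname{Var}(R)^{-1/2}$ and finitely many coefficients of $\Lambda$. This polynomial is the same for all models.

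**PROPOSITION 1.** *For each $M$ there is an $L\ge2M$, depending only on $M$, such that $\gamma_n=\mathcal C(\Lambda)+O(n^{-M/2})$ in every model satisfying Assumptions 3.1 and 3.2.*

Say that the monomial $s^ap_{j_1}\cdots p_{j_m}$ has *weight* $a+j_1+\dots+j_m$ and *length* $m$. For $m\le B$, the product $p_{j_1}(t)\cdots p_{j_m}(t)$ is a positive multiple of the monomial symmetric polynomial with exponents $j_1,\dots,j_m$, plus such polynomials with fewer nonzero exponents. Hence every polynomial in $(s,t)$ that is symmetric in $t$ has a unique *short representation*, that is, a representation as a polynomial in $(s,p)$ whose monomials have length at most $B$.

Next let $u+v=B+1$, and take a list of $u$ ones and $v$ twos. Define

$$\Omega_{u,v}(p)=\sum_{\pi}\prod_{S\in\pi}(-1)^{|S|-1}(|S|-1)!\;p_{\operatorname{sum}(S)}, \tag{4}$$

where $\pi$ runs over the partitions of the $B+1$ positions and $\operatorname{sum}(S)$ adds the entries in the block $S$. These polynomials vanish at $p=p(t)$. They are classical relations among power sums, going back to Frobenius. For example, $\Omega_{0,2}=p_2^2-p_4$.

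Finally, let $\ell(\cdot)$ denote the coefficient of $p_{2B+2}$ minus the coefficient of $s^{2B+2}$. Then $\ell(\Omega_{0,B+1})=(-1)^BB!$.

**DEFINITION 3.1** (Cumulant estimator). *Take $M=\rho$ and $L$ as in Proposition 1. Choose $L_0\ge2B+2$ so that $\mathcal C$ involves only coefficients of weight at most $L_0$.*

1. *In the studentized symmetric case, multiply each resampled root by an independent fair random sign.*
2. *Form the cumulant generating series of the empirical distribution of the $K$ output vectors, through degree $L_0$, and symmetrize it in $t$. Let $\hat\Lambda$ be its short representation.*
3. *For the first row of Table 1, replace $\hat\Lambda$ by*
$$\hat\Lambda-\frac{\ell(\hat\Lambda)}{(-1)^BB!}\,\Omega_{0,B+1}.$$
4. *Let $\hat\gamma_{n,K}$ be $\mathcal C(\hat\Lambda)$ clipped to $[0,1]$, or $\alpha$ if $\mathcal C(\hat\Lambda)$ is undefined.*

**THEOREM 1.** *Suppose Assumptions 3.1–3.3 hold, with a studentized root if the second row of Table 1 is used. For every $\alpha\in(0,1)$ there is a constant $C$, depending on the model, $B$, and $\alpha$, such that for all $n$ and $K$,*

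$$\{E(\hat\gamma_{n,K}-\gamma_n)^2\}^{1/2}\le C\,(K^{-1/2}+n^{-\rho/2}).$$

When $B=1$ the estimator uses the same root evaluations as the Warp-Speed method. It does involve sample cumulants of high order, and we make no claim about the size of $C$.

## 4. SMOOTH ROOTS: A MATCHING LOWER BOUND

**THEOREM 2.** *Fix $B\ge1$ and a cell of Table 1. For all but at most $2B+1$ levels $\alpha$, and for every $A>0$, there are two models satisfying Assumptions 3.1 and 3.2 with the following properties.*

*(i) Both have the same standard multivariate normal law $P$, and the parameter is the mean of the first coordinate. For the second row of the table, both roots are studentized.*

*(ii) The two laws of $(R,R_1^*,\dots,R_B^*)$ are within $O(n^{-A})$ in total variation.*

*(iii) The two coverages satisfy $n^{\rho/2}(\gamma_n-\gamma_n')\to c$ for some $c\ne0$.*

*When $B=1$, no level with $|z|>1$ is exceptional.*

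**COROLLARY 1.** *Let $\alpha$ be nonexceptional, and let $K=K_n$ be bounded by a power of $n$. There are two models in the given row and a constant $c_0>0$ such that every estimator $\tilde\gamma$ satisfies*

$$\liminf_{n\to\infty}\ \max_{\text{two models}}\ \Pr\{|\tilde\gamma-\gamma_n|\ge c_0n^{-\rho/2}\}\ge\tfrac12 .$$

*If also $K_n\ge n^\rho$, then $\hat\gamma_{n,K}$ has error $O_p(n^{-\rho/2})$ in every model of the row, while no estimator has error $o_p(n^{-\rho/2})$ in every such model.*

The two models are fixed as $n$ grows, so the bound is not caused by a lack of uniformity over a large class.

**Remark 1.** The roots in Theorem 2 are polynomials in the $t$-statistic whose coefficients depend on $n$ and on sample moments. We do not claim the lower bound for narrower classes, such as roots that are exactly linear in $\theta$. Nor does it apply to methods that use the formula for $g$ or record other statistics of the simulated samples.

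## 5. APPLICATION: THE NORMAL MEAN

GPW (Sec. 6.1) consider $X_i\sim N(0,1)$ and the equal-tailed interval based on $\sqrt n(\bar X-\theta)$. Let $\gamma_n^{WS}$ be the limit of the Warp-Speed estimate as $K\to\infty$.

**PROPOSITION 2.** *In this example,*

$$\gamma_n=\alpha-\frac{z(z^2+3)\phi(z)}{2n}+O(n^{-3/2}),\qquad \gamma_n^{WS}=\alpha+\frac{z(z^2-5)\phi(z)}{2n}+O(n^{-3/2}).$$

At the 95% level the two leading terms are about $-0.39/n$ and $-0.066/n$. This is consistent with GPW's observation that the Warp-Speed estimates lie closer to the nominal level than the standard ones. At the 99% level the Warp-Speed term has the wrong sign.

The discrepancy arises from the confusion described in Section 2, and step 3 of Definition 3.1 removes it by means of (2). By Theorem 1, the same output then estimates $\gamma_n$ with error $O(K^{-1/2}+n^{-2})$.

## APPENDIX: Mathematical Proofs

Throughout, $\varepsilon=n^{-1/2}$ and $\tau=\varepsilon^2$. An event has *overwhelming probability* if its complement has probability $O(n^{-A})$ for every $A$. Bounds on generating series are meant coefficient by coefficient.

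### A.1. Orders of cumulants

Put $d=d(F)=(\int f_i\,d(F-P))_{i\ge1}$. For a sample of size $n$ from $F$, write the corresponding vector for the empirical distribution as $D=d+\varepsilon U$. The $F$-expectation of a monomial in $U$ is a polynomial in $(d,\varepsilon)$. Its constant term is the corresponding moment of the normal limit of $U$ under $P$.

Since $g(x,\vartheta(x),0)=0$, the root evaluated at $\theta(F)$ has the form

$$U\cdot g_1(d,\varepsilon U,\tau)+\varepsilon g_2(d,\varepsilon U,\tau), \tag{A.1}$$

where $g_1,g_2$ are smooth near the origin and involve finitely many coordinates. Taylor expansion gives a formal series in $(d,\varepsilon)$ whose coefficients are polynomials in $U$. Termwise expectation then gives formal cumulants $k_j(d,\varepsilon)$. The *degree* of a term is its total degree in $(d,\varepsilon)$, and there are finitely many terms of each degree. We call a series in $(d,\tau)$ *even*.

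These series are valid asymptotic expansions. For the original root, $d=0$. For a resampled root, $d$ is the vector $D$ of the original sample, which is $O(\varepsilon)$ in every $L^q$. In both cases $U$ is bounded in every $L^q$, and the arguments in (A.1) lie in the region of smoothness with overwhelming probability. On the remaining event the truncated root is at most $n$ in absolute value.

Dropping the terms of degree at least $M$ therefore causes an error $O(\varepsilon^M)$ in every $L^q$. This property passes to products and conditional expectations. In particular, $k_j$ has expansion $k_j(D,\varepsilon)$, and $\operatorname{cum}_j(R)$ has expansion $k_j(0,\varepsilon)$.

Put $w_1=3$ and $w_j=j$ for $j\ge3$. Put $w_2=2$ in the first row of Table 1 and $w_2=4$ in the second. Then $w_j\equiv j\pmod 2$ and $w_{i+j}\le w_i+w_j$. Part (i) of the next lemma is classical (James and Mayne, 1962).

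**LEMMA A.1.** *(i) The joint cumulant under $F$ of $l$ series in $(D,d,\tau)$ is $\tau^{l-1}$ times an even series.*

*(ii) $k_j(d,\varepsilon)-\sigma^2(P)1\{j=2\}$ is $\varepsilon^{w_j-2}$ times an even series.*

*(iii) If $a+m\ge2$, the coefficient of $s^ap_{j_1}\cdots p_{j_m}$ in $\Lambda$ is $O(\varepsilon^{a+w_{j_1}+\dots+w_{j_m}-2})$.*

**Proof.** (i) By multilinearity it suffices to consider $l$ monomials in $D-d$. The formula of Leonov and Shiryaev (1959) writes their joint cumulant as a sum of products of cumulants of blocks. The sum runs over the partitions of the factors that connect all $l$ monomials. A block $S$ of sample means contributes $\tau^{|S|-1}$ times a polynomial in $d$, and connectedness forces $\sum_S(|S|-1)\ge l-1$.

(ii) Apply (i) to $\varepsilon$ times the root. This shows that $k_j$ is $\varepsilon^{j-2}$ times an even series. At $\tau=0$ that series equals $g(m(F),\theta(F),0)=0$ for $j=1$, and $\sigma^2(F)$ for $j=2$. No nonconstant polynomial is $P$-almost surely constant, so each finite moment vector of $P$ is interior to the set of moment vectors. For a studentized root, $\sigma^2$ is therefore identically one near $d=0$.

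(iii) Apply (i) with $F=P$ to $a$ copies of $\varepsilon R$ and the $m$ even series from (ii), evaluated at $D$. ∎

### A.2. The coverage formula

The next two lemmas adapt standard Edgeworth arguments (Bhattacharya and Ghosh, 1978; Hall, 1992, Ch. 5). Call a sequence of random vectors *$(M,L)$-normal* if their laws are within $O(\varepsilon^M)$ in total variation of signed measures with densities $\phi\,\pi_n$. Here $\phi$ is the standard normal density of the relevant dimension, and the $\pi_n$ are polynomials of degree at most $L$ with bounded coefficients. We use the following consequence.

**(H)** If $T$ is $(2M,L)$-normal and has bounded moments of order $2L$, then its law is within $O(\varepsilon^M)$ in total variation of the Hermite series of order $L$ formed from its own moments.

Indeed, by the Cauchy–Schwarz inequality, the Hermite moments of $T$ and of $\phi\pi_n$ differ by $O(\varepsilon^M)$.

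**LEMMA A.2.** *Let $\zeta$ be $(M,L)$-normal, and let $T(x)=x+\varepsilon^{1/2}t_n(x)+e_n(x)$. Suppose that $t_n$ is a polynomial map of degree at most $L$ with bounded coefficients, and that $e_n=O(\varepsilon^{M+1})$ in $C^1$ on $\{|x|\le\log n\}$. Then $T(\zeta)$ and its subvectors are $(M,L')$-normal, where $L'$ depends only on $M$ and $L$. The resulting constants depend only on $M$, $L$, the dimension, and the bounds assumed.*

**Proof.** For large $n$, $T$ is a diffeomorphism on the ball, and its image contains the ball of half the radius. Successive substitution gives

$$T^{-1}(y)=y+\sum_{i=1}^{2M+1}\varepsilon^{i/2}S_i(y)+O(\varepsilon^{M+1/2})$$

in $C^1$, where $S_i$ is a polynomial of degree at most $iL$ with bounded coefficients. Expand the transformed density $(\phi\pi_n)(T^{-1}(y))\det\nabla T^{-1}(y)$ in powers of $\varepsilon^{1/2}$. It equals $\phi(y)\{\pi_n'(y)+O(\varepsilon^M)\}$, where each power of $\varepsilon^{1/2}$ raises the degree of $\pi_n'$ by at most $L+1$. Outside the smaller ball, $\phi\pi_n$ and $\phi\pi_n'$ have mass smaller than any power of $\varepsilon$. Integrating out coordinates preserves the form of the density. ∎

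**LEMMA A.3.** *Restrict $U$ to finitely many coordinates, and let $\Sigma$ be their covariance matrix under $P$. Let $\xi$ be an independent standard normal vector. Then $\Sigma^{-1/2}U+\varepsilon^{M+1}\xi$ is $(M,L)$-normal, with $L$ depending only on $M$. This holds for sampling from $P$. It also holds conditionally for sampling from $F_n$, uniformly on an event of overwhelming probability.*

**Proof.** Let $f$ now denote the $r$ monomials concerned. Their partial derivative vectors, taken at all points, span $\mathbb R^r$. The polynomial map $(x_1,\dots,x_r)\mapsto\sum_i f(x_i)$ thus has full rank somewhere, and hence almost everywhere. It follows that the $r$-fold convolution of the law of $f(X)$ is absolutely continuous. The characteristic function $\chi$ of $\Sigma^{-1/2}f(X)$ therefore satisfies $\sup_{|t|\ge c}|\chi(t)|<1$ for each $c>0$.

With overwhelming probability, any fixed number of sample moments are within $\varepsilon^{1/2}$ of their expectations. With overwhelming probability also, the empirical version of $\chi$ is within any fixed distance of $\chi$ on $|t|\le\varepsilon^{-M-1}$. This follows from Hoeffding's inequality on a grid of polynomial size.

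For either sampling scheme, consider the characteristic function of the smoothed vector in four ranges.

- On $|t|\le\log n$, Taylor expansion gives $e^{-|t|^2/2}$ times a polynomial, with error $O(\varepsilon^{M+1})$. The polynomial has constant term one, bounded coefficients, and degree depending only on $M$.
- On $\log n<|t|\le c/\varepsilon$, with $c$ small, the modulus is at most $e^{-c'|t|^2}$.
- On $c/\varepsilon<|t|\le\varepsilon^{-M-2}$, it is exponentially small in $n$.
- Beyond that range, the factor $\exp(-\varepsilon^{2M+2}|t|^2/2)$ makes its integral smaller than any power of $\varepsilon$.

Fourier inversion gives an $L^1$ error of $O(\varepsilon^M)$ on $|x|\le\log n$. Both measures have total mass one and the approximating measure is negligible off this ball, so the same bound holds on its complement. ∎

**Proof of Proposition 1.** Normalize as in (3). On an event of overwhelming probability, (A.1) writes $R_1^*$ as the sum of three terms. The first is a linear form in $\Sigma^{-1/2}U$ of unit norm. The second is a polynomial with coefficients $O(\varepsilon^{1/2})$ and degree bounded in terms of $M$. The third is a remainder that is $O(\varepsilon^{2M})$ in conditional $L^q$, for any prescribed $q$.

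Rotate so that the linear form is the first coordinate. Apply Lemmas A.3 and A.2 with $2M$ in place of $M$, and then apply (H). The remainder and the smoothing change the moments by $O(\varepsilon^M)$. They change the distribution function by $O(\varepsilon^M)$ as well, because the approximating density is bounded. Hence, for $L$ large in terms of $M$,

$$\sup_x|\Pr\{R_1^*\le x\mid X^n\}-\Psi_{h^*}(x)|=O(\varepsilon^M) \tag{A.2}$$

with overwhelming probability.

We may also assume $h^*=O(\varepsilon^{1/2})$ on this event, so $\Psi_{h^*}'$ is bounded below near $\pm z$. The bootstrap critical values are then $\pm z+y_\pm(h^*)+O(\varepsilon^M)$. Since they are bounded, truncation at $\pm n$ affects neither these values nor their comparison with $R$.

Each variable $R-y_\pm(h^*)$ has an expansion under $P$ with the same leading term as $R$, in which the coefficient of $\varepsilon^i$ has degree at most $i+1$ in $U$. The argument for (A.2) shows that its distribution function is uniformly within $O(\varepsilon^M)$ of $\Psi_{h(R-y_\pm(h^*))}$. Evaluating at $\pm z$ proves the result. ∎

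### A.3. The upper bound

Define polynomials $c_j(x)$ by $\sum_jc_j(x)t^j=\log(1+x_1t+x_2t^2)$. The chain rule turns (4) into

$$\Omega_{u,v}(p)=\partial_{x_1}^u\partial_{x_2}^v\exp\Big(\sum_jc_j(x)p_j\Big)\Big|_{x=0}. \tag{A.3}$$

At $p=p(t)$ the exponential is $\prod_{b\le B}(1+x_1t_b+x_2t_b^2)$, which has degree $B$ in $x$. Since $u+v=B+1$,

$$\Omega_{u,v}(p(t))=0. \tag{A.4}$$

**Proof of Theorem 1.** Discard all terms of weight above $L_0$. Let $\Lambda^\flat$ be the short representation of (1), and let $\Lambda^\sharp$ be the result of applying step 3 to it when that step is used. Otherwise put $\Lambda^\sharp=\Lambda^\flat$. We first show that

$$\mathcal C(\Lambda^\sharp)-\mathcal C(\Lambda)=O(\varepsilon^\rho). \tag{A.5}$$

The linear map $\Lambda\mapsto\Lambda-\Lambda^\flat$ preserves weight and annihilates monomials of length at most $B$. So each coefficient of $\Lambda-\Lambda^\flat$ is a fixed linear combination of coefficients of $\Lambda$ that have the same weight and length at least $B+1$.

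We also need a symmetry. Changing the signs of all roots changes the signs of the coefficients of odd weight, and replaces $\Psi_h(x)$ by $1-\Psi_h(-x)$. The two-sided versions of (3) are invariant under this change. Their derivatives with respect to coefficients of odd weight therefore vanish when all such coefficients vanish. By Lemma A.1 these coefficients are $O(\varepsilon)$. Thus, for two-sided intervals, *errors of odd weight enter (A.5) with an extra factor $\varepsilon$*.

*General roots.* By Lemma A.1(iii), a coefficient of length at least $B+1$ is $O(\varepsilon^{2B+1})$ if its weight is odd and $O(\varepsilon^{2B+2})$ if its weight is even. The sole exception is the coefficient $\beta$ of $p_2^{B+1}$. Write $\Omega=\Omega_{0,B+1}$. The terms of $\Omega-p_2^{B+1}$ have length at most $B$, so (A.4) gives

$$\Lambda-\Lambda^\flat=\beta\Omega+\mathcal E,$$

where $\mathcal E$ obeys the two bounds just stated. The term in $\beta$ cancels in step 3:

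$$\Lambda-\Lambda^\sharp=\mathcal E+\frac{\ell(\Lambda)-\ell(\mathcal E)}{\ell(\Omega)}\,\Omega .$$

Here $\ell(\mathcal E)=O(\varepsilon^{2B+2})$. Nonconstant monomials in $D$ have expectation $O(\tau)$ under $P$, so Lemma A.1(ii) gives

$$(2B+2)!\,\ell(\Lambda)=Ek_{2B+2}-\operatorname{cum}_{2B+2}(R)=O(\varepsilon^{2B+2}).$$

Hence $\Lambda-\Lambda^\sharp$ obeys the same bounds as $\mathcal E$. This proves (A.5) for the first row.

*Studentized roots, one-sided and equal-tailed.* Now every $w_j\ge3$. For length at least $B+1$, the exponent in Lemma A.1(iii) is at least $3B+1$ and has the parity of the weight. This gives $3B+1$ for one-sided intervals. For equal-tailed intervals it gives the smallest even integer not less than $3B+1$.

*Studentized roots, symmetric.* The critical values $q_\pm(h)$ depend only on the $h_l$ with $l$ even. Random signs therefore leave $\mathcal C(\Lambda)$ unchanged, and we may take $\Lambda$ to refer to the signed resampled roots. Their odd conditional moments vanish. Their even conditional moments are even series that reduce to standard normal moments at $\tau=0$. So Lemma A.1(ii), and hence (iii), holds for them with every $w_j=4$. Coefficients of length at least $B+1$ are then $O(\varepsilon^{4B+2})$, which completes (A.5).

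It remains to bound the simulation error. The truncated roots have moments of every order bounded in $n$. The finitely many empirical moments used by the estimator thus have mean squared error $O(1/K)$. The map from these moments to $\mathcal C(\hat\Lambda)$ is Lipschitz on a fixed neighborhood of their limiting values. For large $n$ they leave that neighborhood with probability $O(1/K)$, and the clipped estimator is bounded. Combining this with (A.5) and Proposition 1 proves the bound for large $n$. Enlarging $C$ covers the remaining $n$. ∎

### A.4. The lower bound

Choose $(u,v)$ as follows, and put $N=u+2v$ and $\Omega=\Omega_{u,v}$.

| Case | $(u,v)$ | $\rho$ |
|---|---|---|
| General, one-sided | $(1,B)$ | $2B+1$ |
| General, two-sided | $(0,B+1)$ | $2B+2$ |
| Studentized, one-sided, or equal-tailed with $B$ odd | $(B+1,0)$ | $3B+1$ |
| Studentized, equal-tailed with $B$ even | $(B,1)$ | $3B+2$ |
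| Studentized, symmetric | $(0,B+1)$ | $4B+2$ |

Every monomial $p_{j_1}\cdots p_{j_m}$ of $\Omega$ has weight $N$. Subadditivity of $w_j$ and inspection of the five cases give

$$\sum_iw_{j_i}\le uw_1+vw_2\le\rho+2,\qquad \sum_iw_{j_i}\equiv\rho\pmod2,\qquad w_N\le\rho. \tag{A.6}$$

Let an observation be $(Y,W_0,W_1,\dots,W_N)$, standard normal under $P$, and let $\theta=EY$. Put $Z=(\bar Y-\theta)/(\varepsilon\hat\sigma)$, where $\hat\sigma^2$ is the empirical variance of $Y$, and put $Z=0$ if $\hat\sigma=0$. Call a root *admissible* if it is a finite sum

$$Z+\sum_{j\ge1}\varepsilon^{w_j-2}A_j(D,\tau)H_{j-1}(Z),$$

where the $A_j$ are polynomials and no $\varepsilon^{w_j-2}A_j$ has a term of degree zero.

Admissible roots satisfy Assumption 3.2, because $\varepsilon^{j-1}H_{j-1}(Z)$ is a polynomial in $(\varepsilon Z,\tau)$ that equals $(\varepsilon Z)^{j-1}$ at $\tau=0$. They are studentized when $w_2=4$.

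Write $\kappa_j=(k_j-1\{j=2\})/j!$, and fix $M>\rho$. The next lemma shows that the bootstrap cumulants can be prescribed as functions of the sample moments. It uses successive polynomial corrections of Cornish–Fisher type, as in Abramovitch and Singh (1985).

**LEMMA A.4.** *Let $V_j(d,\tau)$ be polynomials that vanish at the origin, only finitely many of them nonzero. Suppose an admissible root satisfies $\kappa_j(d,\varepsilon)=\varepsilon^{w_j-2}V_j(d,\tau)$ for all $j$, up to terms of degree at least $e$, where $e\ge1$. By adding terms whose coefficients $\varepsilon^{w_j-2}A_j$ have only terms of degree at least $e$, one can obtain an admissible root for which these equations hold up to terms of degree at least $M$.*

**Proof.** Give each monomial in $(d,\varepsilon)$ the type (degree, power of $\varepsilon$), and order the types lexicographically. Take the earliest type that occurs in any of the differences $\varepsilon^{w_j-2}V_j-\kappa_j$. Let $a_j(d,\varepsilon)$ be the part of the $j$th difference that has this type. By Lemma A.1(ii), $a_j$ is $\varepsilon^{w_j-2}$ times an even polynomial, so only finitely many $a_j$ are nonzero.

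Add $\sum_ja_j(D,\varepsilon)H_{j-1}(Z)$ to the root, which remains admissible. We have $a_j(d+\varepsilon U,\varepsilon)=a_j(d,\varepsilon)$ up to later types. Multiplying $a_j$ by a term of positive degree also yields a later type. Both $Z$ and the root have degree-zero term $U_Y$, the coordinate of $U$ that belongs to $Y$.

Let $\xi$ be standard normal. Up to later types, the formal moment generating series of the root therefore changes by

$$t\sum_ja_jE[H_{j-1}(\xi)e^{t\xi}]=e^{t^2/2}\sum_ja_jt^j .$$

Thus $\kappa_j$ changes by $a_j$ up to later types, and the earliest type is removed. There are finitely many types of degree below $M$, so the procedure terminates. ∎

We now choose the $V_j$ so as to prescribe $\Lambda$.

**LEMMA A.5.** *For each sufficiently small real $\eta$ there is an admissible root for which*

$$\Lambda(s,p)=\frac{s^2+p_2}2+\frac12\sum_{j\le N}\varepsilon^{2w_j-2}p_j^2+\eta\,\varepsilon^\rho\,\Omega(p)+O(\varepsilon^M). \tag{A.7}$$

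**Proof.** We construct polynomials $V_1,\dots,V_N$ with $V_j(0,\tau)=0$, put $V_j=0$ for $j>N$, and match a root to them by Lemma A.4. It suffices that the formal cumulant generating series of $(R,V_1(D,\tau)/\varepsilon,\dots,V_N(D,\tau)/\varepsilon)$ under $P$ agree, modulo $\varepsilon^M$, with the target

$$\frac{s^2+|y|^2}2+\eta\,\varepsilon^\rho\,\Omega(y_1\varepsilon^{1-w_1},\dots,y_N\varepsilon^{1-w_N}). \tag{A.8}$$

Substituting $y_j=\varepsilon^{w_j-1}p_j$ then gives (A.7).

A monomial of length $m$ in $\Omega$ carries the power $\varepsilon^e$ in (A.8), where $e=\rho-\sum_iw_{j_i}+m$. By (A.6) we have $e\ge m-2$ and $e\equiv m\pmod 2$, with $e\ge1$ when $m=1$. So no negative powers occur, and the coefficient of $\varepsilon^e$ in (A.8) is a polynomial of degree at most $e+2$ with the parity of $e$. By Lemma A.1(i), the actual series has these properties too.

The coefficient of $\varepsilon^0$ in (A.8) is $(s^2+y'\Sigma y)/2$, where $\Sigma$ is positive definite for small $\eta$. Start with $V=\Sigma^{1/2}\bar W$, where $\bar W=(\bar W_1,\dots,\bar W_N)'$, and apply Lemma A.4 to the root $Z$ with $e=1$. The leading term of $(R,V/\varepsilon)$ is the nondegenerate normal vector

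$$\zeta=(\bar Y,\Sigma^{1/2}\bar W)/\varepsilon,$$

so the two series agree modulo $\varepsilon$.

Suppose they agree modulo $\varepsilon^e$, where $1\le e<M$. Let $\Delta(s,y)$ be the coefficient of $\varepsilon^e$ in the target minus the actual series. The cumulants of $R$ are $k_j(0,\varepsilon)$, and $V_j(0,\tau)=0$. They are therefore standard normal cumulants modulo $\varepsilon^M$, and $\Delta(s,0)=0$. We can thus write $\Delta=\sum_jy_j\Delta_j$, where each $\Delta_j$ has degree at most $e+1$ and the parity of $e+1$.

The linear map that sends a polynomial $Q$ to

$$\lambda\mapsto\frac{E[Q(\zeta)e^{\lambda\cdot\zeta}]}{Ee^{\lambda\cdot\zeta}}=E\,Q(\zeta+\operatorname{Cov}(\zeta)\lambda)$$

is a bijection that preserves degree and parity. Let $Q_j$ be the preimage of $\Delta_j$, with $\lambda=(s,y)$. In $Q_j(\zeta)$, multiply the constant term by $(\bar W_0/\varepsilon)^2$, and call the result $\tilde Q_j$. The displayed expectation is unchanged, because $\bar W_0/\varepsilon$ is standard normal and independent of $\zeta$.

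By degree and parity, $\varepsilon^{e+1}\tilde Q_j$ is a polynomial in $(D,\tau)$. It is homogeneous of degree $e+1$ in $(D,\varepsilon)$ and vanishes at $D=0$. Add it to $V_j$ and update the root by Lemma A.4. Under P, the root changes by $O(\varepsilon^{e+1})$, while $V_j/\varepsilon$ changes by $\varepsilon^e\tilde Q_j$. The cumulant generating series therefore changes by $\varepsilon^e\sum_jy_j\Delta_j+O(\varepsilon^{e+1})$. This completes the induction. ∎

**Proof of Theorem 2.** Take $M>\max(\rho,2A)$. Use the roots of Lemma A.5 for a small $\eta\ne0$ and for $\eta=0$. Part (i) holds by construction.

*Part (ii).* By (1), (A.4), and (A.7), each joint moment of $(R,R_1^*,\dots,R_B^*)$ agrees in the two models up to $O(\varepsilon^M)$. By (H), it is enough to show that this vector is $(2M,L')$-normal in each model for some $L'$. Truncation changes its law by less than any power of $\varepsilon$ and can be ignored here.

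Let $n_{bi}$ be the number of times observation $i$ occurs in resample $b$. Define vectors in $\mathbb R^n$ by $a_0=\varepsilon(1,\dots,1)$ and $a_b=\varepsilon(n_{b1}-1,\dots,n_{bn}-1)$. Their Gram matrix $\Gamma$ is $I+O(\varepsilon^{1/2})$ with overwhelming probability. For independent Poisson(1) counts this follows from moment bounds for sample means. The multinomial counts arise from these by conditioning on an event of probability at least $cn^{-B/2}$.

Condition on the counts, on all the $W$ coordinates, and on the component of $Y^n=(Y_1,\dots,Y_n)$ orthogonal to $a_0,\dots,a_B$. Then $\zeta=\Gamma^{-1/2}(a_b\cdot Y^n)_{0\le b\le B}$ is standard normal, and

$$\varepsilon^{-1}(\bar Y,\bar Y_1^*-\bar Y,\dots,\bar Y_B^*-\bar Y)=\Gamma^{1/2}\zeta .$$

Each coordinate of $D$ that enters the root, whether computed from the sample or from a resample, is conditionally a polynomial in $\zeta$ of bounded degree. Unconditionally it is $O(\varepsilon)$ in every $L^q$. With overwhelming probability its conditional $L^2$ norm is therefore at most $\varepsilon^{1/2}$. By equivalence of norms on polynomials of bounded degree, its coefficients are then $O(\varepsilon^{1/2})$.

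After Taylor expansion of the factors $1/\hat\sigma$, the output vector has the form $T(\zeta)$ of Lemma A.2, with $2M$ in place of $M$ and with uniform constants. Apply that lemma conditionally and average the resulting polynomials. This proves (ii).

*Part (iii).* Apply Proposition 1 with the present $M$. By (A.7), up to $O(\varepsilon^M)$, the root $R$ has standard normal moments and its joint moments with $\kappa=(\kappa_j)$ factorize. In particular, the normalization in (3) has an effect of order $O(\varepsilon^M)$. For $y=y_+(h^*)$ we get $EH_l(R-y)=E(-y)^l+O(\varepsilon^M)$, so

$$\Psi_{h(R-y)}(z)=E\sum_{l=0}^L\frac{\Phi^{(l)}(z)}{l!}y^l+O(\varepsilon^M).$$

In the one-sided case it follows that $\gamma_n=E\psi(\kappa)+O(\varepsilon^M)$, where $\psi$ is a polynomial common to both models. It has the same derivatives at zero, through order $B+1$, as $\Phi(q_+(h(\kappa)))$, where $h(\kappa)$ is defined by

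$$1+\sum_{l\ge1}h_l(\kappa)\frac{t^l}{l!}=\exp\sum_j\kappa_jt^j .$$

By (A.7), the moment generating series of $\kappa$ in the two models differ by $\eta\varepsilon^\rho\Omega(p)+O(\varepsilon^{\rho+1})$. Hence

$$\gamma_n-\gamma_n'=\eta\,\varepsilon^\rho\,[\Omega(\partial)\psi](0)+O(\varepsilon^{\rho+1}).$$

Comparing coefficients of $p$ in (A.3) shows that, for every polynomial $\psi$,

$$[\Omega(\partial)\psi](0)=\partial_{x_1}^u\partial_{x_2}^v\,\psi(c(x))\big|_{x=0}.$$

At $\kappa=c(x)$ we have $h_1=x_1$, $h_2=2x_2$, and $h_l=0$ for $l>2$. The critical value $q$ then solves

$$\Phi(q)=\Phi(z)+(x_1+x_2q)\phi(q).$$

Lagrange inversion in the variable $\Phi(q)$ gives

$$\Phi(q)=\Phi(z)+\sum_{m\ge1}\frac1{m!}\Big(\frac1{\phi(z)}\frac d{dz}\Big)^{m-1}\big[(x_1+x_2z)^m\phi(z)^m\big].$$

Therefore

$$[\Omega(\partial)\psi](0)=\Big(\frac1{\phi(z)}\frac d{dz}\Big)^{B}\big[z^v\phi(z)^{B+1}\big]=:G(z)\phi(z).$$

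The operator sends $Q\phi^m$ to $(Q'-mzQ)\phi^{m-1}$ for any polynomial $Q$. So $G$ is a polynomial of degree $v+B\le2B+1$, with the parity of $v+B$ and leading coefficient $(-1)^B(B+1)!$.

For equal-tailed intervals, the same calculation at both endpoints gives $\{G(z)-G(-z)\}\phi(z)$. This equals $2G(z)\phi(z)$, because $v+B$ is odd in every two-sided case. For symmetric intervals $u=0$, so we may set $x_1=0$. The function $\Psi_h$ then satisfies $\Psi_h(-x)=1-\Psi_h(x)$, and the symmetric and equal-tailed critical values coincide. We again obtain $2G(z)\phi(z)$.

Thus (iii) holds whenever $G(z)\ne0$, which excludes at most $2B+1$ levels. For $B=1$ we have $v\in\{0,1,2\}$, and $G$ is $-2z$, $1-2z^2$, or $2z-2z^3$. None of these vanishes for $|z|>1$. ∎

**Proof of Corollary 1.** Choose $A$ with $K_nn^{-A}\to0$, and take the two models of Theorem 2. The laws of the whole output are then within $o(1)$ in total variation. With $c_0=|c|/3$, the events $\{|\tilde\gamma-\gamma_n|<c_0\varepsilon^\rho\}$ and $\{|\tilde\gamma-\gamma_n'|<c_0\varepsilon^\rho\}$ are disjoint for large $n$. Their probabilities under the respective models therefore sum to at most $1+o(1)$. This is Le Cam's two-point argument, and it gives the first assertion. The second follows from the first and Theorem 1. ∎

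### A.5. The normal mean

**Proof of Proposition 2.** The bootstrap distribution depends only on the residuals $X_i-\bar X$, so it is independent of $R\sim N(0,1)$. We have $k_1=0$, $Ek_2=1-1/n$, and $\operatorname{Var}(k_2)=2/n+O(n^{-2})$. In every $L^q$, $k_3=O(\varepsilon^2)$ and $k_j=O(\varepsilon^3)$ for $j\ge4$.

By (A.2), the critical values are $\pm z\sqrt{k_2}+k_3(z^2-1)/6$, with an error that is $O(\varepsilon^3)$ in $L^1$ on an event of overwhelming probability. The terms in $k_3$ cancel between the two endpoints, so

$$\gamma_n=2E\Phi(z\sqrt{k_2})-1+O(\varepsilon^3).$$

Up to $O(\varepsilon^3)$, we have $E(\sqrt{k_2}-1)=-3/(4n)$ and $E(\sqrt{k_2}-1)^2=1/(2n)$. Taylor expansion gives the first formula.

Given the resampling counts, $R_1^*$ is a centered normal variable. Its unconditional distribution is therefore symmetric, with a distribution function that is continuous and strictly increasing away from zero. The pooled quantiles converge as $K\to\infty$, and $\gamma_n^{WS}=2\Phi(\bar q)-1$, where $\bar q$ is the $(1+\alpha)/2$ quantile of this distribution.

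Up to $O(\varepsilon^3)$, we have $Eh_2^*=-1/n$ and $Eh_4^*=3E(k_2-1)^2=6/n$, and all other $Eh_l^*$ vanish. Averaging (A.2) and evaluating at $\bar q$ gives

$$\Phi(\bar q)=\frac{1+\alpha}2+\phi(z)\Big(-\frac z{2n}+\frac{z^3-3z}{4n}\Big)+O(\varepsilon^3),$$

which yields the second formula. ∎
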